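# On the worst query point of the layered nearest neighbour estimate in regression and classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X_1,\dots,\mathbf X_n$ be drawn independently from a positive continuous density on $[0,1]^d$. The layered nearest neighbour (LNN) regression estimate has no smoothing parameter and is known to converge at almost every point. We ask what it does at its worst query point. For continuous regression functions and light-tailed noise, the estimate is uniformly consistent on interior cubes if and only if $d\ge3$. In the plane, its maximal error tends to a positive constant, equal to $\sigma\sqrt{2\log2}$ for Gaussian noise, and the largest and smallest numbers of LNN are asymptotic to $8.622\ldots\log n$ and $0.746\ldots\log n$. For $d\ge3$, we find the exact asymptotics of the maximal stochastic error, with a constant determined by the law of the largest uniform spacing. Finally, the planar LNN classifier agrees with the Bayes rule throughout a region when the label noise is below $(2-\sqrt3)/4$, and fails to do so when it is above.

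## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and identically distributed (i.i.d.) in $\mathbb R^d$, $d\ge2$, and write $\mathcal R(\mathbf x,\mathbf y)$ for the closed axis-parallel rectangle with opposite corners $\mathbf x$ and $\mathbf y$. One calls $\mathbf X_i$ a *layered nearest neighbour* (LNN) of $\mathbf x$ when it is the only observation in $\mathcal R(\mathbf x,\mathbf X_i)$. Let $\mathcal L_n(\mathbf x)$ be the set of these neighbours and $L_n(\mathbf x)$ their number. Given responses $Y_1,\dots,Y_n$, the LNN estimate of the regression function $r$ is

$$r_n(\mathbf x)=\frac1{L_n(\mathbf x)}\sum_{i=1}^nY_i\mathbf 1_{[\mathbf X_i\in\mathcal L_n(\mathbf x)]}.$$

It appears in Devroye, Györfi and Lugosi [10, Problem 11.6]. Lin and Jeon [13] observed that only the LNN can vote in a random forest with one observation per leaf.

In each orthant around $\mathbf x$, the LNN are the minimal elements of a random sample, whose number has been much studied (Barndorff-Nielsen and Sobel [2], Bai et al. [1]). Biau and Devroye [3] proved, under continuity assumptions, that $\mathbb EL_n(\mathbf x)$ is asymptotic to

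$$\Lambda=\frac{2^d(\log n)^{d-1}}{(d-1)!}$$

and that $r_n(\mathbf x)$ is consistent for bounded responses, both at almost every $\mathbf x$. Shi et al. [14] obtained Gaussian approximations at finitely many query points. None of these results distinguishes the plane from higher dimensions.

The present paper asks *how wrong the estimate is at its worst query point*. We have not found this question in the literature. The closest result we know is due to Jin, Kwan and Lichev [11, Lemma 2.1]: with high probability, no point of a uniform sample has more than $\mathcal O((\log n)^{d-1})$ LNN among the others. For the $k$-nearest neighbour estimate, uniform consistency is obtained by choosing $k$ much larger than $\log n$ (Devroye [8]). Here there is nothing to choose, and in the plane the number of neighbours has exactly the critical order.

We show that $r_n$ is uniformly consistent for $d\ge3$ but not for $d=2$, and we determine the maximal stochastic error, with its constant, in every dimension. The constants do not depend on the density. In the plane, the extremes of $L_n$ involve Devroye's constants for random binary search trees [9], and the maximal error is the speed of a binary branching random walk (Biggins [4]). For $d\ge3$, the answer has the form of the ground state energy of the continuous random energy model (Bovier and Kurkova [6]). Our fields are not indexed by a tree, so these theorems do not apply. The idea that a non-hierarchical field can be governed by one hierarchy within it is due to Bolthausen and Kistler [5], and our lower bounds use the multiscale second moment method described by Kistler [12].

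Section 2 treats the extremes of sums over the LNN. Regression is studied in section 3 and classification in section 4. Section 5 contains the technical lemmas.

## 2 Some extremal properties of the LNN

Throughout, the law $\mu$ of $\mathbf X_1$ has a density $f$ that is continuous and strictly positive on $[0,1]^d$ and zero elsewhere, and $K\subset(0,1)^d$ is a closed cube of positive side. Extrema over $\mathbf x$ are taken over points sharing no coordinate with an observation. This removes a null set, on which $r_n$ may simply interpolate. What remains consists of at most $(n+1)^d$ cells, on each of which $\mathcal L_n$ is constant.

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. marks, independent of the sample, with $M(\theta)=\mathbb Ee^{\theta\xi}<\infty$ for all real $\theta$. Put

$$S_n(\mathbf x)=\sum_{i=1}^n\xi_i\mathbf 1_{[\mathbf X_i\in\mathcal L_n(\mathbf x)]}.$$

**Theorem 2.1** *Let $d=2$. Then, in probability,*

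$$\frac{\max_{\mathbf x\in K}S_n(\mathbf x)}{\log n}\to\gamma(\xi):=\inf_{\theta>0}\frac{4M(\theta)-2}{\theta}.$$

Taking $\xi=1$ and $\xi=-1$ gives the following.

**Corollary 2.1** *Let $d=2$, and let $\alpha_-=0.373\ldots$ and $\alpha_+=4.311\ldots$ be the roots of $\alpha\log(2e/\alpha)=1$. Then, in probability,*

$$\frac{\min_KL_n}{\log n}\to2\alpha_-\qquad\text{and}\qquad\frac{\max_KL_n}{\log n}\to2\alpha_+.$$

**Theorem 2.2** *Let $d\ge3$. Then $\max_KL_n/\Lambda\to1$ in probability and, for every $\varepsilon>0$,*

$$\mathbb P\big(\min_KL_n\ge(1-d2^{-d}-\varepsilon)\Lambda\big)\to1.$$

**Remark** Some loss in the minimum is unavoidable, since a query placed next to an observation has only one LNN in a whole orthant. We do not claim that $1-d2^{-d}$ is sharp.

We write $\ell=\log n$, $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the maximum norm, and $c,C$ for positive constants that may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(n^{-A})$ for every $A$. Such bounds are always uniform in the points and sets involved, so polynomially many of these events may be intersected.

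We often replace the sample by a Poisson process of intensity $nf$. Conditioning this process to have $n$ points multiplies the probability of an event by at most $C\sqrt n$. The factor is at most $C$ if the event depends only on the points in a set of $\mu$-measure at most $1/2$, because the number of remaining points takes no value with probability above $C/\sqrt n$.

Two facts hold in both models. First, a rectangle in $[0,1]^d$ of volume at least $\ell^2/n$ contains a rectangle of at least half that volume with corners in $n^{-1}\mathbb Z^d$. A union bound therefore gives, w.o.p.,

$$\lambda(\mathcal R(\mathbf x,\mathbf y))<\ell^2/n\quad\text{for all }\mathbf x\in K,\ \mathbf y\in\mathcal L_n(\mathbf x).\tag{1}$$

Second, if $\lambda(V)=\mathcal O(1/n)$, then the following sum has bounded exponential moments of every order, so that w.o.p.

$$\sum_i(1+|\xi_i|)\mathbf 1_{[\mathbf X_i\in V]}\le\ell.\tag{2}$$

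**Proof of Theorem 2.1** We work in the Poisson model.

*Upper bound.* Fix $\theta>0$ and set $z=M(\theta)$. Divide $K$ into $\mathcal O(n^2)$ squares of side at most $1/n$, and let $B$ be one of them. Removing the horizontal and vertical strips through $B$ from $[0,1]^2$ leaves four rectangles $R_1,\dots,R_4$. Each has sides at least $c$ and one corner on $B$.

Condition on the set $\Pi$ of points in the strips. Their coordinates cut $B$ into at most $(|\Pi|+1)^2\le4^{|\Pi|}$ cells. For $\mathbf x$ in a given cell, a point $\mathbf p\in\Pi$ affects only the $R_q$ lying in the same quadrant of $\mathbf x$. If $\mathbf p\in B$, it hides all of $R_q$. Otherwise it truncates one side of $R_q$ at length $\operatorname{dist}(\mathbf p,B)$. Thus $\mathcal L_n(\mathbf x)\cap R_q$ is the set of minimal points of a possibly empty rectangle $R_q'\subset R_q$, determined by $\Pi$ and the cell. Moreover,

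$$\prod_{q=1}^4\max\big(1,n\lambda(R_q')\big)^{z-1}\le Cn^{4(z-1)}\prod_{\mathbf p\in\Pi}\varphi(\mathbf p).$$

Here $\varphi=1$ if $z\ge1$. If $z<1$, we take $\varphi(\mathbf p)=n^{1-z}$ on $B$ and $\varphi(\mathbf p)=\operatorname{dist}(\mathbf p,B)^{z-1}$ elsewhere. Since $z>0$, the integral of $nf\varphi$ over the strips is bounded. By technical Lemma 5.1(i),

$$\mathbb E\max_Be^{\theta S_n}\le n^{4(z-1)+o(1)}\,\mathbb E\prod_{\mathbf p\in\Pi}4e^{\theta|\xi_{\mathbf p}|}\varphi(\mathbf p)=n^{4(z-1)+o(1)}.$$

Hence $\mathbb P(\max_BS_n>t\ell)\le n^{4(z-1)-\theta t+o(1)}$.

By (1), we may restrict $S_n$ to neighbours spanning an area below $\ell^2/n$, after which $\max_BS_n$ depends only on the points in a set of measure $o(1)$. The last bound therefore also holds for the i.i.d. sample. Summing over $B$ gives $n^{4M(\theta)-2-\theta t+o(1)}$, which tends to 0 for a suitable $\theta$ whenever $t>\gamma(\xi)$.

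*Lower bound.* Fix $t<\gamma=\gamma(\xi)$ and $\varepsilon>0$. Take a small $\delta\in(0,1/2)$ and an integer $m>25/\delta$. Set

$$N=n^{1-2\delta},\qquad s_k=n^{-\delta}N^{-k/m}\quad(k\in\mathbb Z),$$

so that $s_ks_{m-k}=1/n$. With $u=|y_1-x_1|$ and $v=|y_2-x_2|$, define the disjoint sets

$$\mathcal B_k(\mathbf x)=\{\mathbf y:s_k<u\le s_{k-1},\ s_{m-k+1}<v\le s_{m-k}\},\quad1\le k\le m,$$

$$\mathcal F(\mathbf x)=\bigcup_{k=0}^m\{\mathbf y:u\le s_k,\ v\le s_{m-k}\}.$$

The block $\mathcal B_k(\mathbf x)$ consists of four rectangles, each of area asymptotic to $N^{1/m}/n$. Let $\Sigma_k(\mathbf x)$ be the sum of the marks of their minimal points, as seen from $\mathbf x$. If $\mathcal F(\mathbf x)$ is empty, these points are exactly the LNN of $\mathbf x$ in the block.

Lemma 5.1(i) gives $\mathbb Ee^{\theta\Sigma_k(\mathbf x)}=N^{4(M(\theta)-1)/m+o(1)}$ for all real $\theta$. As $M$ is finite and differentiable, the Gärtner–Ellis theorem [7, Theorem 2.3.6] yields

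$$p_k(\mathbf x):=\mathbb P\Big(\Sigma_k(\mathbf x)>\frac tm\log N\Big)\ge N^{-I/m-o(1)},\qquad I=\sup_{\theta\in\mathbb R}\big[\theta\gamma-4(M(\theta)-1)\big].$$

We have $I\le2$. For $\theta>0$ this is the definition of $\gamma$, and for $\theta\le0$ it follows from $\gamma\ge4\mathbb E\xi$.

Let $\mathcal E_{\mathbf x}$ be the event that $\mathcal F(\mathbf x)$ is empty and all $m$ block sums exceed $(t/m)\log N$. Since $\lambda(\mathcal F(\mathbf x))\le4(m+1)/n$, we have $\mathbb P(\mathcal E_{\mathbf x})\ge c\prod_kp_k(\mathbf x)$, with $c$ depending on $m$.

Consider a grid of mesh $s_m$ in a square of side $s_0$ inside $K$. For grid points $\mathbf x,\mathbf x'$, let $i,j$ be the largest integers in $\{0,\dots,m\}$ with $|x_1-x_1'|\le s_i$ and $|x_2-x_2'|\le s_j$. The proportion of pairs with given $(i,j)$ is $\mathcal O(N^{-(i+j)/m})$. Suppose that $\mathcal B_k(\mathbf x')$ meets $\mathcal B_{k'}(\mathbf x)$. For large $n$ there are three cases.

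- If $k'\ge k+2$, the horizontal distances give $s_{k+1}<|x_1-x_1'|\le s_{k-2}$. This leaves three values for $k$.
- If $k'\le k-2$, the vertical distances similarly leave three values.
- If $|k-k'|\le1$, then $|x_1-x_1'|\le s_{k-3}$ and $|x_2-x_2'|\le s_{m-k-2}$. Hence $m-j-2\le k\le i+3$.

So at most $(i+j-m)_++12$ blocks of $\mathbf x'$ meet a block of $\mathbf x$. By independence of the others,

$$\frac{\mathbb P(\mathcal E_{\mathbf x}\cap\mathcal E_{\mathbf x'})}{\mathbb P(\mathcal E_{\mathbf x})\mathbb P(\mathcal E_{\mathbf x'})}\le N^{[2(i+j-m)_++24]/m+o(1)}\le N^{(i+j+24)/m+o(1)}.$$

The grid average $Z$ of $\mathbf 1_{\mathcal E_{\mathbf x}}/\mathbb P(\mathcal E_{\mathbf x})$ has mean 1 and second moment at most $N^{24/m+o(1)}$. Thus $\mathbb P(Z>0)\ge n^{-\delta}$ for large $n$. Now $K$ contains $cn^{2\delta}$ such squares at mutual distances above $2s_0$, and these behave independently. Therefore, w.o.p., $\mathcal E_{\mathbf x}$ occurs at one of their $\mathcal O(n^2)$ grid points.

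On $\mathcal E_{\mathbf x}$, an LNN outside the blocks with $s_k<u\le s_{k-1}$, $1\le k\le m$, must have $v>s_{m-k}$. By (1), every LNN outside the blocks then has $u$ in

$$T=[0,s_m]\cup(s_0,1]\cup\bigcup_{k=1}^m(s_k,\ell^2s_k],\qquad\text{where}\quad\int_{T\cap[1/n,1]}\frac{du}u\le(2\delta+o(1))\ell.$$

Apply Lemma 5.1(ii) in each quadrant with $z=\mathbb Ee^{5|\xi|/\varepsilon}$. The sum of $|\xi_i|$ over the LNN with $u\in T$ exceeds $\varepsilon\ell$ with probability at most $n^{-5+8C_z\delta+o(1)}$, which is below $n^{-4}$ if $\delta$ is small. Consequently, with probability $1-\mathcal O(n^{-2})$,

$$\max_KS_n\ge\big((1-2\delta)t-\varepsilon\big)\ell.$$

This transfers to the i.i.d. sample. Let $\delta\to0$, $\varepsilon\to0$ and $t\uparrow\gamma$. ■

For $d\ge3$ we use logarithmic coordinates around a point $\mathbf g\in K$:

$$a_i(\mathbf g,\mathbf y)=\frac1\ell\log\frac1{|y_i-g_i|},\qquad s(\mathbf g,\mathbf y)=\log\frac1{n\lambda(\mathcal R(\mathbf g,\mathbf y))}=\ell\Big(\sum_ia_i-1\Big).$$

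An observation with $s(\mathbf g,\mathbf X_i)>\log^2\ell$ spans an unusually small rectangle and may hide many others. Call it a *blocker*, and put

$$D(\mathbf g)=\frac1\ell\sum_{\text{blockers }\mathbf z}s(\mathbf g,\mathbf z).$$

Let $\mathbf A$ be uniform on the simplex $\{\mathbf a\ge0:\sum_ia_i=1\}$. Let $\pi_{\mathbf g}$ be the law of the point with coordinates $g_i\pm(E/(nf(\mathbf g)))^{A_i}$, where $E$ is standard exponential, the signs are fair, and all these variables are independent. Under $\pi_{\mathbf g}$, the vector $\mathbf a(\mathbf g,\cdot)$ converges in law to $\mathbf A$, uniformly in $\mathbf g$.

The next lemma, proved in section 5, says that the LNN follow $\pi_{\mathbf g}$ up to the effect of the blockers.

**Lemma 2.1** *Let $d\ge3$.*

*(i) For each $\vartheta\in(0,1)$, $\mathbb En^{\vartheta D(\mathbf g)}\to1$ uniformly in $\mathbf g\in K$. In particular, $D(\mathbf g)=0$ w.h.p.*

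*(ii) Fix $t\in(0,1]$ and $\eta,\varepsilon>0$. Let $\mathbf g\in K$, and let $U$ be a deterministic Borel subset of $\{\mathbf y:\max_ia_i(\mathbf g,\mathbf y)\le t\}$. Then w.o.p., for all $\mathbf x\in K$ with $\|\mathbf x-\mathbf g\|\le n^{-t-\eta}$,*

$$\pi_{\mathbf g}(U)-2^{-d}D(\mathbf g)-\varepsilon\le\frac{|\mathcal L_n(\mathbf x)\cap U|}\Lambda\le\pi_{\mathbf g}(U)+\varepsilon,$$

*and the set $\mathcal L_n(\mathbf x)\cap U$ takes at most $\ell^C$ values as $\mathbf x$ ranges over these points.*

**Proof of Theorem 2.2** Cover $K$ by $\mathcal O(n^{d(1+\eta)})$ cubes of side at most $n^{-1-\eta}$. At each centre $\mathbf g$, apply Lemma 2.1(ii) with $t=1$ and $U=\{\max_ia_i\le1\}$. We have $\pi_{\mathbf g}(U)\to1$, and by (2) at most $\ell$ observations lie outside $U$. This gives the upper bound on $\max_KL_n$. A single centre with $D(\mathbf g)=0$ gives the matching lower bound.

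By Markov's inequality with $\vartheta$ close to 1, w.h.p. $D(\mathbf g)\le d(1+2\eta)$ at all centres. Since $\eta$ is arbitrary, the bound on the minimum follows. ■

## 3 LNN regression estimation

In this section $Y_i=r(\mathbf X_i)+\xi_i$, where $r$ is continuous on $[0,1]^d$ and the marks have mean 0 and variance $\sigma^2>0$. We have

$$r_n(\mathbf x)-r(\mathbf x)=\frac{S_n(\mathbf x)}{L_n(\mathbf x)}+\frac1{L_n(\mathbf x)}\sum_{\mathbf y\in\mathcal L_n(\mathbf x)}\big(r(\mathbf y)-r(\mathbf x)\big).\tag{3}$$

### 3.1 Uniform consistency

Define

$$\kappa(\xi)=\inf_{\theta>0}\frac{\log(2M(\theta))}\theta.$$

This number is strictly positive, because $\theta^{-1}\log M(\theta)$ is positive and nondecreasing, while $\theta^{-1}\log2\to\infty$ as $\theta\downarrow0$.

**Theorem 3.1 (Uniform consistency)** *In probability,*

$$\sup_{\mathbf x\in K}|r_n(\mathbf x)-r(\mathbf x)|\to\begin{cases}\max\big(\kappa(\xi),\kappa(-\xi)\big)&\text{if }d=2,\\0&\text{if }d\ge3.\end{cases}$$

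*For Gaussian noise, the planar limit is $\sigma\sqrt{2\log2}$.*

**Proof of Theorem 3.1** By Corollary 2.1 and Theorem 2.2, $\min_KL_n\ge c\Lambda$ w.h.p. Technical Lemma 5.3(i) and the uniform continuity of $r$ then show that the last term of (3) tends to 0 in probability, uniformly on $K$.

Let $d\ge3$. Given a sample with $\min_KL_n\ge c\Lambda$, Chernoff's bound shows that $\max_K|S_n|/L_n>\varepsilon$ has probability at most $2(n+1)^de^{-c'\Lambda}$ for some $c'=c'(\varepsilon)>0$. This tends to 0.

Let $d=2$. We have $\max_KS_n/L_n>t$ exactly when the LNN sum of the marks $\xi_i-t$ is positive somewhere in $K$. If $t>\kappa(\xi)$, then $\mathbb Ee^{\theta(\xi-t)}<1/2$ for some $\theta>0$, so $\gamma(\xi-t)<0$. If $t<\kappa(\xi)$, then $\mathbb Ee^{\theta(\xi-t)}\ge\frac12e^{\theta(\kappa(\xi)-t)}$ for all $\theta>0$, so $\gamma(\xi-t)\ge2(\kappa(\xi)-t)>0$. Theorem 2.1 gives $\max_KS_n/L_n\to\kappa(\xi)$. The same argument applies to $-\xi$. ■

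### 3.2 The maximal error in dimension at least three

The coordinates of $\mathbf A$ are distributed as the spacings of $d-1$ uniform points in $[0,1]$. Let

$$G(t)=\mathbb P\big(\max_iA_i\le t\big)=\sum_{j=0}^d(-1)^j\binom dj(1-jt)_+^{d-1}.$$

Let $\widehat G$ be the least concave majorant of $G$ on $[0,1]$, and set

$$J_d=\int_0^1\sqrt{\widehat G'(t)}\,dt.$$

**Theorem 3.2 (Maximal stochastic error)** *Let $d\ge3$. Then, in probability,*

$$(\log n)^{(d-2)/2}\max_{\mathbf x\in K}\frac{|S_n(\mathbf x)|}{L_n(\mathbf x)}\to\sigma J_d\sqrt{\frac{d!}{2^{d-1}}}.$$

**Remark** The maximum of $n^d$ independent averages of $\Lambda$ terms would give the same formula with $J_d$ replaced by 1. Since $G'(1)=0$, the function $\widehat G$ is not linear, and so $J_d<1$. The overlap between neighbourhoods thus affects the leading order.

**Corollary 3.1** *Suppose that $r$ is Hölder continuous. If $d=3$, then, in probability,*

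$$\sqrt{\log n}\,\sup_K|r_n-r|\to\sigma\Big(2+\sqrt{2/3}\Big)\sqrt{1-\sqrt{2/3}}=1.2065\ldots\,\sigma.$$

*If $d\ge4$, then $\sup_K|r_n-r|=\mathcal O_{\mathbb P}(1/\log n)$.*

**Proof of Theorem 3.2** Assume $\sigma=1$ and put $\beta=\sqrt{2d\ell/\Lambda}$, which tends to 0. Since $\xi$ may be replaced by $-\xi$, it suffices to show that $\max_KS_n/(\beta L_n)\to J_d$.

Fix an integer $m$ and let $p_j=G(j/m)-G((j-1)/m)$. Let $h_1\ge\dots\ge h_m$ be the successive slopes of the least concave majorant of the points $(j/m,G(j/m))$, $0\le j\le m$. They lie in $(0,d]$, because $G(t)\le dt$ and $G(t)<1$ for $t<1$. The majorant agrees with $G$ at both ends of each maximal linear piece, and lies above the points in between. Hence

$$\sum_{j\le k}\frac{p_j}{h_j}\le\frac km\quad(1\le k\le m),\qquad\sum_{j=1}^m\frac{p_j}{\sqrt{h_j}}=\frac1m\sum_{j=1}^m\sqrt{h_j}=:J^{(m)}.\tag{4}$$

By the Cauchy–Schwarz inequality, $J^{(m)}\le1$. As $m\to\infty$, the majorants converge uniformly to $\widehat G$, so their slopes converge almost everywhere and $J^{(m)}\to J_d$.

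*Upper bound.* By repeated halving, construct nested partitions $\mathcal P_1,\dots,\mathcal P_m$ of $K$ into cubes, those of $\mathcal P_k$ having side between $\frac12n^{-(k+1)/m}$ and $n^{-(k+1)/m}$. For $\mathbf x\in K$, let $\mathbf g_k$ be the centre of its cube in $\mathcal P_k$, and put

$$U_0=\emptyset,\qquad U_k=\{\mathbf y:\max_ia_i(\mathbf g_k,\mathbf y)\le k/m\}.$$

Because $\|\mathbf g_k-\mathbf g_{k-1}\|\le n^{-k/m}$, these sets increase with $k$ for large $n$. Also $\pi_{\mathbf g_k}(U_k)\to G(k/m)$ and $\pi_{\mathbf g_k}(U_k\setminus U_{k-1})\to p_k$, uniformly in $\mathbf x$.

Let $\Lambda q_k$ be the number of LNN of $\mathbf x$ in $U_k\setminus U_{k-1}$, and let $\beta\Lambda e_k$ be the sum of their marks. By Lemma 2.1(ii), there is an event $\Omega_n$ of overwhelming probability, depending only on the $\mathbf X_i$, on which, for all $\mathbf x$ and $k$,

$$q_k\le p_k+\varepsilon,\qquad\sum_{j\le k}(p_j-q_j)\le2^{-d}D(\mathbf g_k)+\varepsilon,\tag{5}$$

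and $\mathcal L_n(\mathbf x)\cap U_k$ takes at most $\ell^C$ values on each cube of $\mathcal P_k$. Put

$$T_k=\sum_{j\le k}\Big(\frac{2e_j}{\sqrt{h_j}}-\frac{q_j}{h_j}\Big).$$

In $d\ell T_k$, a mark in the $j$-th group has coefficient $\beta/\sqrt{h_j}$. Since $\log M(\theta)\sim\theta^2/2$ at 0, the conditional expectation of $n^{dT_k}$ given the sample is $n^{o(1)}$ on $\Omega_n$. Markov's inequality gives

$$\mathbb P\Big(\Omega_n,\ \exists\mathbf x:T_k>\frac{k+1}m-2^{-d}D(\mathbf g_k)+\varepsilon\Big)\le|\mathcal P_k|\,n^{-d(k+1)/m-d\varepsilon+o(1)}\sup_{\mathbf g}\mathbb En^{d2^{-d}D(\mathbf g)}.$$

This tends to 0 by Lemma 2.1(i), since $d2^{-d}<1$. Adding the second inequality of (5) cancels the blockers. Thus w.h.p., for all $\mathbf x$ and $k$,

$$\sum_{j\le k}\Big(\frac{2e_j}{\sqrt{h_j}}-\frac{q_j}{h_j}+p_j-q_j-\frac1m\Big)\le\frac1m+2\varepsilon.$$

Multiply the $k$-th inequality by $\sqrt{h_k}-\sqrt{h_{k+1}}\ge0$, where $h_{m+1}=0$, and sum over $k$. Using (4) and $\sum_jp_j=1$, we obtain

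$$2\sum_je_j\le2J^{(m)}\sum_jq_j+\sum_j(q_j-p_j)\Big(\sqrt{h_j}+\frac1{\sqrt{h_j}}-2J^{(m)}\Big)+\sqrt d\Big(\frac1m+2\varepsilon\Big).$$

The coefficient of $q_j-p_j$ is nonnegative because $J^{(m)}\le1$. By (5), the middle sum is therefore at most $C_m\varepsilon$.

By (2), the LNN outside $U_m$ contribute at most $\ell=o(\beta\Lambda)$ to $S_n$. Finally, $L_n\ge\Lambda\sum_jq_j$, and Theorem 2.2 gives $\min_KL_n\ge\Lambda/2$ w.h.p. Hence, w.h.p.,

$$\max_K\frac{S_n}{\beta L_n}\le J^{(m)}+\frac{\sqrt d}m+C_m'\varepsilon.$$

Let $\varepsilon\to0$ and then $m\to\infty$.

*Lower bound.* Fix $\rho\in(0,1)$, $\delta\in(0,1/d)$ and $m>1/((1-\rho^2)\delta)$. By Lemma 2.1 with $\mathbf x=\mathbf g$ and $t=1$, together with (2), the measure putting mass $1/\Lambda$ at each $\mathbf a(\mathbf x,\mathbf y)$, $\mathbf y\in\mathcal L_n(\mathbf x)$, converges weakly in probability to the law of $\mathbf A$. The convergence is uniform over deterministic $\mathbf x\in K$.

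By Markov's inequality, there is thus a sequence $\varepsilon_n\to0$ such that, w.h.p., the Prokhorov distance between these two measures is below $\varepsilon_n$ for at least half of the points of $K\cap n^{-1}\mathbb Z^d$. Call these points *good*, and condition on such a sample. All estimates below are uniform over these samples and their good points.

For good $\mathbf x$, let the block $\mathcal B_{ij}(\mathbf x)$ consist of the LNN whose vector $\mathbf a=\mathbf a(\mathbf x,\mathbf y)$ satisfies

$$\Big|\sum_la_l-1\Big|\le d\varepsilon_n,\qquad\min_la_l\ge\delta,\qquad a_i=\max_la_l\in\Big(\frac{j-1}m,\frac jm\Big].$$

Its size is $(p_j'/d+o(1))\Lambda$, where

$$p_j'=\mathbb P\Big(\min_lA_l\ge\delta,\ \frac{j-1}m<\max_lA_l\le\frac jm\Big)\le p_j.$$

Discard the blocks with $p_j'=0$. Let $\mathcal E_{\mathbf x}$ be the event that the average mark in every remaining $\mathcal B_{ij}(\mathbf x)$ is at least $\theta_j=\rho\beta/\sqrt{h_j}$.

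By the moderate deviation theorem [7, Theorem 3.7.1], an average of $k$ marks exceeds $\theta$ with probability $\exp(-(1+o(1))k\theta^2/2)$ when $\theta\downarrow0$ and $k\theta^2\to\infty$. So a block succeeds with probability $n^{-c_j+o(1)}$, where $c_j=\rho^2p_j'/h_j$. The blocks of a given point are disjoint, and hence succeed independently.

For good $\mathbf x,\mathbf x'$, set

$$b_i=\min\big(1,a_i(\mathbf x,\mathbf x')\big),\qquad k_i=\lceil mb_i\rceil.$$

We claim that the blocks $\mathcal B_{ij}(\mathbf x)$ with $j>k_i$ share only $o(\Lambda)$ points with the blocks of $\mathbf x'$. Let $\mathbf y$ be a shared point and $\mathbf a=\mathbf a(\mathbf x,\mathbf y)$, so that $a_i>b_i$. Fix $\zeta>0$. If $|a_l-b_l|>\zeta$ for every $l$, then $a_l(\mathbf x',\mathbf y)=\min(a_l,b_l)+o(1)$. These coordinates sum to at most $1-\zeta+o(1)$, which is impossible in a block of $\mathbf x'$. Hence $|a_l-b_l|\le\zeta$ for some $l$. As $\mathbf x$ is good, at most $(C\zeta+o(1))\Lambda$ of its LNN have this property. This proves the claim.

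Apply Chernoff's bound, with parameters $\theta_j$, jointly to these blocks of $\mathbf x$ and to all blocks of $\mathbf x'$. The shared points add only $o(\beta^2\Lambda)=o(\ell)$ to the exponent. By (4),

$$\frac{\mathbb P(\mathcal E_{\mathbf x}\cap\mathcal E_{\mathbf x'})}{\mathbb P(\mathcal E_{\mathbf x})\mathbb P(\mathcal E_{\mathbf x'})}\le n^{\sum_i\sum_{j\le k_i}c_j+o(1)}\le n^{\rho^2\sum_ik_i/m+o(1)}.$$

If $\|\mathbf x-\mathbf x'\|>2n^{-\delta}$, the two families of blocks are disjoint and the ratio equals 1. Otherwise $k_i/m\ge\delta-o(1)$ for all $i$. The proportion of good pairs with given $(k_1,\dots,k_d)$ is $\mathcal O(n^{-\sum_i(k_i-1)/m})$. Therefore the average $Z$ of $\mathbf 1_{\mathcal E_{\mathbf x}}/\mathbb P(\mathcal E_{\mathbf x})$ over good points satisfies

$$\mathbb EZ=1,\qquad\mathbb EZ^2\le1+n^{d/m-(1-\rho^2)d\delta+o(1)}\to1.$$

So some $\mathcal E_{\mathbf x}$ occurs w.h.p.

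We have $\sum_j(p_j-p_j')=\mathbb P(\min_lA_l<\delta)\le d(d-1)\delta$. By (4) and the Cauchy–Schwarz inequality, $\sum_jp_j'/\sqrt{h_j}\ge J^{(m)}-d\sqrt\delta$. For large $n$, a good point has at most $d^2\delta\Lambda$ LNN outside its blocks. By Chernoff's bound, their marks sum to less than $-2d\sqrt\delta\,\beta\Lambda$ with probability at most $n^{-4d+o(1)}$, so w.h.p. this happens at no good point. Since $L_n\sim\Lambda$ at good points, w.h.p.

$$\max_K\frac{S_n}{\beta L_n}\ge\rho J^{(m)}-3d\sqrt\delta-o(1).$$

Let $m\to\infty$, then $\delta\to0$ and $\rho\to1$. ■

**Proof of Corollary 3.1** By Lemma 5.3(ii) and Theorem 2.2, the last term of (3) is $\mathcal O_{\mathbb P}(1/\ell)$ uniformly on $K$. With Theorem 3.2, this settles $d\ge4$ and shows that the term is negligible for $d=3$.

For $d=3$, we have $G(t)=(3t-1)_+^2$ on $[0,1/2]$ and $G(t)=1-3(1-t)^2$ on $[1/2,1]$. The majorant follows the tangent from the origin up to $t_*=\sqrt{2/3}$, and equals $G$ afterwards. Integration gives $J_3=\frac13(2+t_*)\sqrt{6(1-t_*)}$. ■

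## 4 The LNN classifier

Now let $Y\in\{0,1\}$, and suppose that $r(\mathbf x)=\mathbb P(Y=1\mid\mathbf X=\mathbf x)$ is continuous. The LNN rule takes a majority vote over $\mathcal L_n(\mathbf x)$. It is Bayes risk consistent [3], so away from the decision boundary its disagreements with the Bayes rule have vanishing measure. The next theorem tells when they disappear altogether.

**Theorem 4.1** *Suppose that $r\ne1/2$ on $K$, and let*

$$p=\max_K\min(r,1-r),\qquad p_*=\frac{2-\sqrt3}4=0.0669\ldots$$

*The probability that the LNN rule agrees with the Bayes rule throughout $K$ tends to 1 if $d\ge3$, or if $d=2$ and $p<p_*$. It tends to 0 if $d=2$ and $p>p_*$.*

**Proof of Theorem 4.1** By symmetry, assume $r<1/2$ on $K$. Write $Y_i=\mathbf 1_{[V_i\le r(\mathbf X_i)]}$ with independent uniform variables $V_i$. For $q\in(0,1/2)$, use the marks $\xi_i=2\cdot\mathbf 1_{[V_i\le q]}-1$.

If $q>p$, then $r\le q$ on a neighbourhood of $K$. By Lemma 5.3(i), uniformly on $K$,

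$$\sum_i(2Y_i-1)\mathbf 1_{[\mathbf X_i\in\mathcal L_n(\mathbf x)]}\le S_n(\mathbf x)+o_{\mathbb P}(\Lambda).$$

If $q<p$, the reverse inequality holds uniformly on a small cube $K'\subset K$ near a maximiser of $r$.

For $d\ge3$, take $q>p$. Theorem 3.2 applied to the centred marks, together with Theorem 2.2, gives $\max_KS_n\le-c\Lambda$ w.h.p.

For $d=2$, we have $\min_{\theta>0}M(\theta)=2\sqrt{q(1-q)}$, which equals $1/2$ at $q=p_*$. So $\gamma(\xi)$ is negative for $q<p_*$ and positive for $q>p_*$. Choose $q$ strictly between $p$ and $p_*$, and apply Theorem 2.1 on $K$ or on $K'$, respectively. ■

## 5 Some technical lemmas

Lemmas 5.1 and 5.2 concern the Poisson process of intensity $nf$.

**Lemma 5.1** *Let $R\subset[0,1]^2$ be a rectangle, with coordinates $(u,v)\in[0,\bar u]\times[0,\bar v]$ measured from one of its corners. Let $L$ be the number of minimal points of the process restricted to $R$, and $L_T$ the number of those with $u$ in a Borel set $T$. Fix $z>0$. Uniformly in $R$ and $T$:*

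*(i) $\mathbb Ez^L=\max(1,n\lambda(R))^{z-1}\,n^{o(1)}$;*

*(ii) if $z\ge1$, then $\log\mathbb Ez^{L_T}\le C_z\big(1+\int_{T\cap[1/n,1]}du/u\big)$.*

**Proof of Lemma 5.1** Extend the process from $R$ to $v>\bar v$ with intensity $nf(u,\bar v)$. List the minimal points $(u_j,v_j)$, $j\ge1$, by increasing ordinate, and put $u_0=\bar u$. Those with $v_j\le\bar v$ are the minimal points in $R$.

Given the earlier points and $v_j$, the abscissa $u_j$ has density proportional to $f(\cdot,v_j)$ on $[0,u_{j-1}]$. Reveal $v_j$ as soon as $u_{j-1}$ is known. The times $\log(\bar u/u_j)$ then form a point process $N$ on $(0,\infty)$ whose conditional intensity, while it waits for its $j$-th point, is

$$\varrho(t)=\frac{uf(u,v_j)}{\int_0^uf(u',v_j)\,du'},\qquad u=\bar ue^{-t}.$$

If $\omega$ is the modulus of continuity of $\log f$, then $|\log\varrho(t)|\le\omega(e^{-t})$. For a bounded Borel set $I$, the exponential martingale of $N$ gives $\mathbb E[z^{N(I)}\exp(-(z-1)\int_I\varrho)]=1$. So $\mathbb Ez^{N(I)}$ lies between the two numbers

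$$\exp\Big((z-1)\int_Ie^{\pm\omega(e^{-t})}\,dt\Big).\tag{6}$$

The number of points of $R$ with $u<1/n$ is Poisson with bounded mean. Thus (6) and the Cauchy–Schwarz inequality give (ii).

For (i), put $\nu=n\lambda(R)$. If $\nu\le1$, then $L$ is at most a Poisson variable with bounded mean, and the claim is clear. Otherwise let $N_0=N((0,\log\nu])$. By (6), $\mathbb Ez^{N_0}=\nu^{z-1}n^{o(1)}$.

The difference $L-N_0$ is at most the number of points of $R$ with $u<\bar u/\nu$, which is again Poisson with bounded mean. In the other direction,

$$N_0-L\le N\big((\log(\nu/\ell^2),\log\nu]\big),$$

unless $\nu>\ell^2$ and $[0,\bar u\ell^2/\nu]\times[0,\bar v]$ is empty. That exception has probability at most $e^{-c\ell^2}$, and on it we use $N_0-L\le N_0$. By (6) and the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta|L-N_0|}=n^{o(1)}$ for every fixed $\theta>0$. Hölder's inequality, with exponent tending to 1, now gives both bounds in (i). ■

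For $\mathbf g\in K$, write $\tau_i(\mathbf y)=\log(1/|y_i-g_i|)$. Divide each orthant around $\mathbf g$ into *boxes*

$$Q=\{\mathbf y:j_i\le\tau_i(\mathbf y)<j_i+1\text{ for all }i\},\qquad j_i\in\{0,1,\dots\},$$

and keep those that meet $[0,1]^d$. Let $Q^-$ be the box in the same orthant with indices $j_i+1$, and put $v_Q=n\exp(-\sum_ij_i)$. Let $Z_Q$ be the number of points in $Q$ if $Q^-$ is empty, and 0 otherwise. The following rough bound is in the spirit of the degree estimate of [11].

**Lemma 5.2** *For all weights $\omega_Q\in[0,1]$ and all $u>0$,*

$$\mathbb P\Big(\sum_Q\omega_QZ_Q>C\sum_Q\omega_Qv_Qe^{-cv_Q}+u\Big)\le e^{-cu}.$$

**Proof of Lemma 5.2** We have $n\mu(Q)\le Cv_Q$. Also $Q^-\subset[0,1]^d$, so $n\mu(Q^-)\ge cv_Q$. For a small fixed $\theta>0$,

$$\mathbb Ee^{\theta\omega_QZ_Q}-1\le e^{-cv_Q}\big(e^{2C\theta\omega_Qv_Q}-1\big)\le C'\omega_Qv_Qe^{-cv_Q/2}.$$

The variables $Z_Q$ with a given parity of $j_1$ are independent. Apply the Cauchy–Schwarz inequality to the two classes, and then Markov's inequality. ■

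We use this lemma through the following observation. Suppose that $\|\mathbf x-\mathbf g\|\le n^{-t-\eta}$, and that $\mathbf y\in Q$ has $\max_ia_i(\mathbf g,\mathbf y)\le t$. Then $Q^-\subset\mathcal R(\mathbf x,\mathbf y)$ for large $n$, and so

$$\mathbf y\in\mathcal L_n(\mathbf x)\quad\Longrightarrow\quad\mathbf y\text{ is counted in }Z_Q.\tag{7}$$

**Lemma 5.3** *(i) For $d\ge2$ and $h>0$,*

$$\max_{\mathbf x\in K}\big|\{\mathbf y\in\mathcal L_n(\mathbf x):\|\mathbf y-\mathbf x\|>h\}\big|=o_{\mathbb P}(\Lambda).$$

*(ii) For $d\ge3$ and $\alpha\in(0,1]$,*

$$\sup_{\mathbf x\in K}\sum_{\mathbf y\in\mathcal L_n(\mathbf x)}\|\mathbf y-\mathbf x\|^\alpha=\mathcal O_{\mathbb P}(\ell^{d-2}).$$

**Proof of Lemma 5.3** We work in the Poisson model. All failure probabilities below are $\mathcal O(1/n)$, so the conclusions transfer to the sample.

For (ii), cover $K$ by $\mathcal O(n^{2d})$ cubes of side at most $n^{-2}$. At each centre, apply Lemma 5.2 with $\omega_Q=\exp(-\alpha\min_ij_i)$ and $u$ a large multiple of $\ell$. The weights of the boxes with $\sum_ij_i=k$ add up to $\mathcal O((k+1)^{d-2})$. Hence $\sum_Q\omega_Qv_Qe^{-cv_Q}=\mathcal O(\ell^{d-2})$. Now use (7) with $t=\eta=1$, and (2) for the points with $\max_ia_i>1$. This proves (ii), and hence (i) for $d\ge3$.

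For $d=2$, take a square $B$ as in the proof of Theorem 2.1. If $\mathbf x\in B$, an LNN at distance above $h$ either lies in the strips, or is a minimal point of some $R_q$ with $u>h/2$ or $v>h/2$. By Lemma 5.1(ii), the number of all such points has bounded exponential moments of every order. It is therefore at most $\varepsilon\ell$ w.o.p. A union bound over $B$ completes the proof. ■

**Proof of Lemma 2.1** Write $s(\mathbf y)=s(\mathbf g,\mathbf y)$, $W=\log^2\ell$ and $w=\log\log\ell$. In each orthant, use the coordinates $s=\sum_i\tau_i-\ell$ and $\boldsymbol\alpha=\boldsymbol\tau/\sum_i\tau_i$. Then

$$n\,d\mathbf y=e^{-s}\frac{(\ell+s)^{d-1}}{(d-1)!}\,ds\;\mathbb P(\mathbf A\in d\boldsymbol\alpha).\tag{8}$$

In both models, it follows that

$$1\le\mathbb En^{\vartheta D(\mathbf g)}\le\exp\Big(C\int_W^\infty(\ell+s)^{d-1}e^{-(1-\vartheta)s}\,ds\Big)\to1.$$

This proves (i). Likewise, the expected number of blockers is $o(1)$, so w.o.p. there are at most $\ell$ of them.

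For (ii), we use the Poisson model. Let $H$ be the band $\{-w\le s\le W\}$. Let $\mathcal N$ be the set of LNN of $\mathbf g$ for the process restricted to $H$. This set is independent of the blockers.

*Step 1: the distribution of $\mathcal N$.* On $H$, the mean measure of $\mathcal N$ is

$$nf(\mathbf y)\exp\big(-n\mu(\mathcal R(\mathbf g,\mathbf y)\cap H)\big)\,d\mathbf y.$$

Removing "$\cap H$" changes the exponent by at most the expected number of blockers. By (8), the density of this measure in $(s,\boldsymbol\alpha)$, divided by $\Lambda$, converges in each orthant to

$$2^{-d}f(\mathbf g)e^{-s}\exp\big(-f(\mathbf g)e^{-s}\big),$$

uniformly in $\mathbf g$. It is dominated by $Ce^{-s}\exp(-ce^{-s})$. The limit is the density of $\pi_{\mathbf g}$. Hence $\mathbb E|\mathcal N\cap V|=(\pi_{\mathbf g}(V)+o(1))\Lambda$, uniformly over Borel sets $V$.

There are $\mathcal O(W\ell^{d-1})$ boxes meeting $H$. For each of them, $|\mathcal N\cap V\cap Q|$ is bounded by a Poisson variable of mean $\mathcal O(e^w)=\mathcal O(\log\ell)$. This count depends only on the points within distance $\mathcal O(W)$ of $Q$ in the coordinates $\boldsymbol\tau$. The counts thus split into $\mathcal O(W^d)$ classes of independent variables. Bernstein's inequality in each class gives

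$$\mathbb P\Big(\big||\mathcal N\cap V|-\Lambda\pi_{\mathbf g}(V)\big|>\varepsilon\Lambda/2\Big)\le\exp\big(-\ell^{d-1}/(\log\ell)^C\big).\tag{9}$$

Since $d\ge3$, this is smaller than every power of $1/n$.

*Step 2: moving the query point.* Let $\|\mathbf x-\mathbf g\|\le n^{-t-\eta}$ and $\mathbf y\in U$. Every $\mathbf z$ in $\mathcal R(\mathbf x,\mathbf y)\cup\mathcal R(\mathbf g,\mathbf y)$ has $\boldsymbol\tau(\mathbf z)\ge\boldsymbol\tau(\mathbf y)$ coordinatewise. If $\mathbf z$ lies in just one of these rectangles, then also $\tau_i(\mathbf z)\ge\tau_i(\mathbf y)+\eta\ell$ for some $i$. For $\mathbf y\in H$, this gives $s(\mathbf z)\ge\eta\ell-w>W$. Therefore, for an observation $\mathbf y\in U\cap H$,

$$\mathbf y\in\mathcal L_n(\mathbf x)\iff\mathbf y\in\mathcal N\text{ and }\mathcal R(\mathbf x,\mathbf y)\text{ contains no blocker}.\tag{10}$$

*Step 3: the upper bound.* Inside $H$, use (9) and (10). The points with $s>W$ are blockers, and number at most $\ell$. For the points with $s<-w$, use (7) and Lemma 5.2, giving weight 1 to the boxes meeting $\{s<-w\}$ and weight 0 to the others. These boxes have $v_Q\ge e^w\to\infty$, so $\sum_Q\omega_Qv_Qe^{-cv_Q}=o(\Lambda)$. W.o.p. they contribute at most $\varepsilon\Lambda/4$, simultaneously for all $\mathbf x$.

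*Step 4: the lower bound.* Define the *shadow* of a blocker $\mathbf z$ as the set of $\mathbf y\in H$ such that $\boldsymbol\tau(\mathbf y)\le\boldsymbol\tau(\mathbf z)$ and $\mathbf y-\mathbf g$ has the same signs as $\mathbf z-\mathbf x$. By (10), every point of $\mathcal N\cap U$ outside the shadows is an LNN of $\mathbf x$.

For fixed $s\in[-w,W]$, the shadow lies in a simplex of size $s(\mathbf z)-s$, whereas the full simplex has size $\ell+s$. The shadow also occupies only one orthant. Its $\pi_{\mathbf g}$-measure is therefore at most

$$2^{-d}\min\Big(1,\frac{s(\mathbf z)+w}{\ell-w}\Big)^{d-1}\le(1+o(1))\,2^{-d}\,\frac{s(\mathbf z)}\ell.$$

The union of the shadows thus has measure at most $(1+o(1))2^{-d}D(\mathbf g)$. The $o(1)$ can be absorbed in $\varepsilon$, because the required bound is trivial when $D(\mathbf g)\ge2^d$.

Condition on the blockers, assuming that there are at most $\ell$. As $\mathbf x$ varies, the union of their shadows takes at most $(\ell+1)^d$ values. Applying (9) to the complement in $U$ of each value gives the lower bound.

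*Step 5: the number of sets.* Let $\mathcal C$ be the set of observations $\mathbf z$ with $\lambda(\mathcal R(\mathbf g,\mathbf z))\le2\ell^2/n$. By (8), $\mathbb E|\mathcal C|=\mathcal O(\ell^{d+1})$, so $|\mathcal C|\le\ell^{d+2}$ w.o.p. By (1), $\mathcal L_n(\mathbf x)\cap U\subset\mathcal C$. By Step 2, only points of $\mathcal C$ can lie in $\mathcal R(\mathbf x,\mathbf y)$ when $\mathbf y\in\mathcal C\cap U$. Hence $\mathcal L_n(\mathbf x)\cap U$ is determined by the position of each coordinate of $\mathbf x$ among the corresponding coordinates of $\mathcal C$. It takes at most $(\ell^{d+2}+1)^d$ values. ■
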